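# ON RECOVERING THE FAST COMPONENT OF A STOCHASTIC SYSTEM WITH AVERAGING

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62M05; Secondary 62G05, 60G35.

*Key words and phrases.* Slow–fast diffusion, hidden Markov process, nonparametric estimation, observation time, nonlinear filtering, third-order correlations.

**Abstract.** A slow diffusion is observed on $[0,T]$. Its drift is driven by a hidden reversible Markov process with a small time scale $\varepsilon$. We show that the dynamics which averaging removes can be recovered, and we find how long this takes. For a generic system, the whole law of the fast force can be estimated consistently if and only if $\varepsilon^2T\to\infty$. The estimator is nonparametric and knows neither $\varepsilon$ nor the hidden state space. For a scalar fast diffusion acting monotonically, it gives the coefficients of both equations. The lower bound rests on a general inequality: if the correlations of two systems agree up to order $k$, the Kullback–Leibler divergence between their slow trajectories is $O(\varepsilon^kT)$. This exponent is exact for every $k$.

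## 1. Introduction

Let $w$ and $W$ be independent Wiener processes, let $\varepsilon$ be small, and let

$$dX_t=f(X_t,Y_{t/\varepsilon})\,dt+g(X_t,Y_{t/\varepsilon})\,dw_t,\qquad X_0=x_0,\tag{1.1}$$

$$dY_s=F(Y_s)\,ds+G(Y_s)\,dW_s.\tag{1.2}$$

The coefficients are unknown, and the data are the slow trajectory $X_t$, $0\le t\le T$. If $Y$ is ergodic with invariant law $\mu$, then $X$ is close to a diffusion with drift $\bar f(x)=\int f(x,y)\,\mu(dy)$ (Khasminskii (1968)). Liptser and Spokoiny (2000) estimated $\bar f$ nonparametrically, assuming that $\varepsilon T$ is small.

We ask whether the slow trajectory reveals the system itself, rather than its average. If $g$ depends on $y$, the quadratic variation of $X$ displays $g^2(X_t,Y_{t/\varepsilon})$ without error. The fast component is fully hidden only when $g=g(x)$. A smooth $g(x)$ is removed by a change of variable, so we take $g\equiv1$. The answer has three regimes.

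| Observation time | What the slow trajectory reveals |
|---|---|
| $\varepsilon T\to0$ | Nothing beyond the averaged diffusion. |
| $\varepsilon T\to\infty$, $\varepsilon^2T\to0$ | The fast force is detectable, but forces with equal means and covariances are indistinguishable. |
| $\varepsilon^2T\to\infty$ | The whole law of the fast force, for a generic system. |

This holds for (1.2) and also for reversible fast processes on an unknown state space, such as a manifold of unknown dimension.

Statistical work on multiscale diffusions has mostly concerned the effective equation; see Pavliotis and Stuart (2007), Papavasiliou, Pavliotis and Stuart (2009), Abdulle et al. (2023), and Saha and Ganguly (2026). We know of no earlier determination of the time needed to recover the fast dynamics.

The closest results come from two other fields. In multi-reference alignment, a generic finite-dimensional signal is determined by three moments, and matching moments bounds the divergence between independent samples (Perry et al. (2019), Bandeira, Niles-Weed and Rigollet (2020)). Balanov, Bendory and Edidin (2026) treat general latent-variable models with weak signals. Nondegenerate finite hidden Markov chains are determined by three consecutive observations (Hsu, Kakade and Zhang (2012)). For two hidden states with emission laws at distance $\zeta$, Abraham, Gassiat and Naulet (2023a, 2023b) obtained sharp bounds, in which the sample size must exceed $\zeta^{-6}$. With $T/\varepsilon$ observations and $\zeta=\sqrt\varepsilon$, this suggests our threshold.

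We borrow the use of third moments and of moment matching from these works. Here the hidden generator has infinitely many unknown eigenvalues, the observed process feeds back into the force, and the time scale is unknown. Two new tools deal with this. One compares two nonlinear filters to any order in $\varepsilon$ (Theorem 3.2). The other singles out the true system among all reversible systems with the same three moments (Proposition 5.1).

Section 2 defines the estimator. Section 3 states its consistency and the matching lower bound. Section 4 removes the knowledge of $\varepsilon$ and treats the coefficients of (1.1), (1.2). Section 5 contains the proofs.

## 2. Penalized moment estimator

A *system* is a pair $\theta=(Y,f)$. Here $Y$ is a stationary reversible Markov process with càdlàg paths in a Polish space, independent of $w$. The function $f$ is bounded, measurable and uniformly Lipschitz in $x$. The slow component solves (1.1) with $g\equiv1$.

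Let $\mu$ be the law of $Y_0$ and $P_s$ its semigroup, which is self-adjoint and strongly continuous on $L^2(\mu)$. Put $h=f-\bar f$. The symbols $f_x,h_x$ denote the functions $f(x,\cdot),h(x,\cdot)$ and also the operators of multiplication by them. The *correlations of order $k$* are

$$\mathbb E\prod_{l=1}^kf(x_l,Y_{s_l})=\langle1,f_{x_1}P_{s_2-s_1}f_{x_2}\cdots P_{s_k-s_{k-1}}f_{x_k}1\rangle,\qquad s_1\le\dots\le s_k.\tag{2.1}$$

Fix a compact interval $I$. Hidden states can be relabelled, so the object of estimation is the law of the *force field* $\{f(x,Y_s):x\in I,\ s\ge0\}$. List the correlations of all orders with rational $x_l\in I$ and rational $s_l$ as $m_1(\theta),m_2(\theta),\dots$, and set

$$d(\theta,\tilde\theta)=\sum_{q\ge1}2^{-q}\min\{1,|m_q(\theta)-m_q(\tilde\theta)|\}.$$

Thus $d(\theta,\tilde\theta)=0$ exactly when the two force fields have the same law. Write $\theta^c=((Y_{cs})_{s\ge0},f)$. The pairs $(\theta,\varepsilon)$ and $(\theta^c,c\varepsilon)$ describe the same dynamics.

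The idea of the method is as follows. Take increments of $X$ over steps $\eta\asymp\varepsilon$. A product of $k$ different increments, divided by $\eta^k$, has a bounded mean and a variance of order $\eta^{-k}$. An average of $T/\eta$ such products has error $(\eta^{k-1}T)^{-1/2}$. Hence three moments are available when $\varepsilon^2T\to\infty$.

If $P_se_n=e^{-\lambda_ns}e_n$ and $h_n(x)=\langle h_x,e_n\rangle$, the centred correlations of orders two and three at $x$ are

$$\sum_nh_n(x)^2e^{-\lambda_ns},\qquad\sum_{n,m}h_n(x)h_m(x)\langle e_n,h_xe_m\rangle e^{-\lambda_ns-\lambda_mt}.\tag{2.2}$$

They contain the matrices of both operators in (2.1). Two obstacles remain. First, each increment moves $X$ and so changes later increments, by an amount as large as the signal. Second, a larger system may have these matrices as submatrices. We account for the first effect in the fitted moments, and exclude the second by a penalty.

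For the formal definition, let $\mathcal S(M)$ consist of all systems for which $f$ is $C^3$ in $x$ and

$$|\partial_x^j\bar f(x)|+|\partial_x^jh(x,y)|\le M,\qquad0\le j\le3.$$

For a system $\vartheta=(Y,f)$ put $b_i(x)=\int_i^{i+1}f(x,Y_s)\,ds$. For integers $\mathbf j=(0=j_1<\dots<j_k)$ put $|\mathbf j|=j_k$ and

$$\Psi^\vartheta_{\mathbf j}(x)=\mathbb E\,\big[(b_{j_1}+\partial_x)\cdots(b_{j_k}+\partial_x)1\big](x).$$

The penalty is

$$J(\vartheta)=\int_I\Big(\|h_x\|^2+\|\partial_xh_x\|^2+\sum_{l\ge1}2^{-l}\|h_xP_lh_x\|^2\Big)dx,$$

where the norms are those of $L^2(\mu)$.

Let $T\ge8$ and fix a step $\eta\le1$. Put $N=\lfloor T/(2\eta)\rfloor$, $\Delta_i=X_{(i+1)\eta}-X_{i\eta}$, and

$$R_{K,\mathbf j}(\vartheta)=\frac1N\sum_{i=0}^{N-1}K(X_{i\eta})\Big(\eta^{-k}\prod_{l=1}^k\Delta_{i+j_l}-\Psi^\vartheta_{\mathbf j}(X_{i\eta})\Big).$$

Let $I_1,I_2,\dots$ be the open subintervals of $I$ with rational ends, and let $K_r(x)=\min\{1,\operatorname{dist}(x,\mathbb R\setminus I_r)\}$. Set

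$$D(\vartheta)=\sum_{r\ge1}\ \sum_{\mathbf j:\,k\le3,\ |\mathbf j|<N}2^{-r}e^{-|\mathbf j|^2}\,|R_{K_r,\mathbf j}(\vartheta)|,\qquad\delta=\eta+\frac1{\eta^2T}.$$

The estimate $\hat\vartheta_\eta$ minimizes

$$J(\vartheta)+\delta^{-1/8}D(\vartheta)\tag{2.3}$$

over $\mathcal S(M)$, up to an error $\delta$. It describes the fast motion in the time unit $\eta$, so it is to be compared with $\theta$ after the time change $\varepsilon/\eta$.

The choice can be made measurable. Criterion (2.3) is a continuous function of $(J,(\Psi_{\mathbf j})_{\mathbf j})$ in the separable metric space $\mathbb R\times C(I)^{\mathbb N}$. We fix a sequence of systems whose images are dense in the image of $\mathcal S(M)$, and take the first one that qualifies.

## 3. Consistency of the moment estimate

We call a system *regular* if it satisfies the following conditions.

**(A₁)** $\theta\in\mathcal S(M)$.

**(A₂)** $L^2(\mu)$ has an orthonormal basis $e_0=1,e_1,\dots$ with $P_se_n=e^{-\lambda_ns}e_n$ and $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$.

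**(A₃)** $\mathbb E|\partial_x^jf(x,Y_s)-\partial_x^jf(x,Y_0)|^2\le Cs$ for some $C$, all $x\in I$ and $j\le2$.

**(A₄)** For some $\kappa,L>0$, we have $\bar f(x)\operatorname{sign}x+\sup_y|h(x,y)|\le-\kappa$ whenever $|x|\ge L$.

**(A₅)** The law $\mu$ is not a point mass, the eigenvalues are simple, and for each $n\ge1$ the functions $h_n$ and $h_n'$ have no common zero in $I$.

**Theorem 3.1.** *Let $\theta$ be regular. Suppose that $\varepsilon\to0$, $\varepsilon^2T\to\infty$, and $\eta/\varepsilon$ stays between two positive constants. Then*

$$d\big(\hat\vartheta_\eta^{\,\varepsilon/\eta},\theta\big)\to0\quad\text{in probability.}$$

**Remark 3.1.** Consider (1.2) under the assumptions of Liptser and Spokoiny (2000). Up to sign, its generator is unitarily equivalent to a Schrödinger operator on the line whose potential tends to infinity. Hence (A₂) holds and the eigenvalues are simple. Condition (A₃) holds if $f,\partial_xf,\partial_x^2f$ are Lipschitz in $y$.

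For reversible elliptic diffusions on a connected closed manifold, (A₂) holds and simple spectrum is generic (Uhlenbeck (1976)). If some map $y\mapsto(f(x_1,y),\dots,f(x_q,y))$ with $x_l\in I$ is an embedding, the force field contains a copy of $Y$. Its law then determines the manifold and the generator.

Condition (A₄) makes $X$ spend a positive fraction of its time in $I$. A threshold stated in terms of $T$ needs some recurrence condition of this kind.

**Remark 3.2.** Given simple spectrum, (A₅) is generic. By Baire's theorem there is a centred $\psi_0\in L^\infty(\mu)$ with $\langle\psi_0,e_n\rangle\ne0$ for all $n\ge1$. Put $\psi=P_1\psi_0$. The force $f(x,y)+t\psi(y)$ violates (A₅) only if $-t\langle\psi,e_n\rangle$ is a critical value of $h_n$ for some $n$. By Sard's theorem, such $t$ form a null set. The other conditions persist for small $t$, with a slightly larger $M$.

For an explicit example, let $Y$ be the Ornstein–Uhlenbeck process with standard normal invariant law. Take $f=-3\tanh x+\mathcal N(y-a)$, where $\mathcal N$ is the normal distribution function and $a$ is transcendental. Then $h_n$ is a nonzero multiple of the Hermite polynomial $He_{n-1}(a/\sqrt2)$, so (A₅) holds.

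### 3.1. Optimality of the observation time

Let $\mathbb P_\theta$ be the law of the whole trajectory $X_t$, $0\le t\le T$.

**Theorem 3.2.** *Let $\theta,\tilde\theta$ satisfy (A₂), with $|f|,|\tilde f|\le M$. Suppose that their correlations of orders $1,\dots,k$ agree at all points $x_l\in\mathbb R$ and all times.*

*(i) For all $\varepsilon$ and $T$,*

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\tilde\theta})\le C\,\varepsilon^kT,\tag{3.1}$$

*where $C$ depends only on $k$, $M$ and the two spectral gaps.*

*(ii) Suppose also that (A₄) holds, that $f,\tilde f$ have $k+1$ bounded continuous derivatives in $x$, and that some correlation of order $k+1$ with $x_1=\dots=x_{k+1}$ differs. Then, as $\varepsilon\to0$, a test of $\mathbb P_\theta$ against $\mathbb P_{\tilde\theta}$ with vanishing errors exists if and only if $\varepsilon^kT\to\infty$.*

Part (i) needs no recurrence of $X$. Taking $k=1$ and $\tilde f=\bar f$ shows that the slow trajectory and the averaged diffusion merge in total variation when $\varepsilon T\to0$. So, for $g\equiv1$, the condition of Liptser and Spokoiny (2000) describes the regime in which the fast component is invisible.

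Fix $x_*\in I$. We call a system *monotone scalar* if the following hold:

- $Y$ solves (1.2) with $G\equiv1$ and a locally Lipschitz $F$ such that $yF(y)\le C-y^2/C$ for some $C>0$;
- $f$ is continuous, and $f(x_*,\cdot)$ has a positive continuous derivative.

The requirement $G\equiv1$ is a choice of the coordinate $y$.

**Theorem 3.3.** *Let $\theta$ be regular, with $\dim L^2(\mu)\ge3$. There is a regular $\tilde\theta$ with $d_0=d(\theta,\tilde\theta)/2>0$ such that every estimator $\hat\theta$, even one that knows $\varepsilon$, satisfies*

$$\mathbb P_\theta\big(d(\hat\theta,\theta)\ge d_0\big)+\mathbb P_{\tilde\theta}\big(d(\hat\theta,\tilde\theta)\ge d_0\big)\ge\tfrac12\exp(-C\varepsilon^2T).\tag{3.2}$$

*If $\theta$ is monotone scalar, it lies on a curve $\theta_\tau$ of monotone scalar systems, with $\theta_0=\theta$ and coefficients continuous in $\tau$ in the uniform norm. For every small $\tau\ne0$, the system $\theta_\tau$ is regular with constant $M+O(\tau)$, the drift $F_\tau$ is not a translate of $F$, and one may take $\tilde\theta=\theta_\tau$.*

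**Remark 3.3.** Every exponent in Theorem 3.2 occurs. Let $Y$ be Brownian motion on the circle, let $k\ge2$, and put

$$f^\pm(x,y)=-3\tanh x+\cos y\pm\cos ky.$$

This is the type of example used by Bandeira, Niles-Weed and Rigollet (2020). A product of Fourier modes has zero mean unless its frequencies sum to zero. An odd number of frequencies $\pm k$ can be cancelled only by at least $k$ frequencies $\pm1$. Hence the correlations agree up to order $k$, whereas $\mathbb E(h^+)^{k+1}>\mathbb E(h^-)^{k+1}$. It follows that without (A₅), no observation time polynomial in $1/\varepsilon$ suffices for all systems.

## 4. A data-driven step selection

The time scale is located by finding the step at which the covariance of the increments changes with the lag. Put

$$Q(\eta)=\frac1{N\eta^2}\sum_{i=0}^{N-1}K_1(X_{i\eta})\,\Delta_i(\Delta_{i+1}-\Delta_{i+2}),\qquad\mathcal H=\{2^{-l}:T^{-1/2}\le2^{-l}\le1\}.$$

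Let $\hat\eta$ be the smallest maximizer of $Q(\eta)-C_*\sqrt\eta$ over $\mathcal H$. Here $C_*=2C_0^3$, and $C_0=C_0(M,2)$ is the constant of Lemma 5.1. The pair $(\hat\vartheta_{\hat\eta},\hat\eta)$ depends only on the data, $M$ and $I$.

**Theorem 4.1.** *Let $\theta$ be regular, $\varepsilon\to0$ and $\varepsilon^2T\to\infty$. Then $\log(\hat\eta/\varepsilon)$ is bounded in probability, and*

$$d\big(\hat\vartheta_{\hat\eta}^{\,\varepsilon/\hat\eta},\theta\big)\to0\quad\text{in probability.}$$

Theorems 3.3 and 4.1 give the main conclusion. **As $\varepsilon\to0$, an estimator consistent at every regular system exists if and only if $\varepsilon^2T\to\infty$, whether or not $\varepsilon$ is known.** We make no claim about the rate of convergence above this threshold, or about the cost of minimizing (2.3).

### 4.1. Estimation of $F$, $f$ and $\varepsilon$

By an affine change of $y$ and a rescaling of $\varepsilon$, a monotone scalar system can be normalized so that $\mathbb EY_0=0$ and $\mathbb EY_0^2=1$. Let $\Theta\subset\mathcal S(M)$ be a known family of normalized monotone scalar systems, with a common constant in the condition on $F$. Assume that $\Theta$ is compact for locally uniform convergence of $(F,f)$.

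**Corollary 4.1.** *There are estimators $\check F,\check f,\check\varepsilon$ with the following property. If $\theta\in\Theta$ is regular, $\varepsilon\to0$ and $\varepsilon^2T\to\infty$, then for every $A>0$*

$$\Big|\frac{\check\varepsilon}\varepsilon-1\Big|+\sup_{|y|\le A}|\check F-F|+\sup_{x\in I,\ |y|\le A}|\check f-f|\to0\quad\text{in probability.}$$

## 5. Proofs

The letter $C$ denotes constants that do not depend on $\varepsilon$, $\eta$, $T$ or $\mathbf j$.

### 5.1. Decomposition of $R_{K,\mathbf j}$

In this subsection $c=\eta/\varepsilon$, and the functions $b_i$ are those of $\theta^c$. Let $\mathcal G_i$ be generated by the whole path of $Y$ and by $w_t$, $t\le i\eta$. Put

$$\Phi_{i,\mathbf j}=(b_{i+j_1}+\partial_x)\cdots(b_{i+j_k}+\partial_x)1.$$

**Lemma 5.1.** *Let $f$ be $C^k$ in $x$, with $|\partial_x^jf|\le M$ for $j\le k$. There is $C_0=C_0(M,k)\ge1$ such that, for all $\varepsilon$ and all $\eta\le1$,*

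$$\Big|\mathbb E\Big[\eta^{-k}\prod_{l=1}^k\Delta_{i+j_l}\,\Big|\,\mathcal G_i\Big]-\Phi_{i,\mathbf j}(X_{i\eta})\Big|\le C_0^{|\mathbf j|+1}\sqrt\eta.$$

*Proof.* Fix the path of $Y$, and write $|\cdot|_r$ for the norm of $C_b^r(\mathbb R)$. The solution $X^x$ started from $x$ at time $i\eta$ ends the step at

$$\chi(x)=x+\sqrt\eta\,Z+\eta B(x),\qquad B(x)=\frac1\eta\int_{i\eta}^{(i+1)\eta}f(X_t^x,Y_{t/\varepsilon})\,dt,$$

where $Z$ is standard normal. The noise is additive, so we may differentiate the equation pathwise. By Gronwall's inequality, $\partial_xX_t^x-1$ and $\partial_x^jX_t^x$, $2\le j\le k$, are $O(\eta)$. Therefore

$$|B|_k\le C,\qquad|B-b_i|_{k-1}\le C\big(\eta+\max_{i\eta\le t\le(i+1)\eta}|w_t-w_{i\eta}|\big).$$

Define $\mathcal T_iu=\mathbb Eu(\chi)$ and $\mathcal A_iu=\eta^{-1}\mathbb E[(\chi-x)u(\chi)]$. Taylor's formula and Gaussian integration by parts give

$$\mathcal A_iu=\mathbb Eu'(x+\sqrt\eta Z)+\mathbb E[Bu(\chi)]+\sqrt\eta\,\mathbb E\Big[ZB\int_0^1u'(x+\sqrt\eta Z+t\eta B)\,dt\Big].$$

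Hence, for $0\le r\le k-1$,

$$|\mathcal T_iu|_{r+1}+|\mathcal A_iu|_r\le C|u|_{r+1},$$

$$|\mathcal T_iu-u|_r\le C\sqrt\eta\,|u|_{r+1},\qquad|\mathcal A_iu-(b_i+\partial_x)u|_r\le C\sqrt\eta\,|u|_{r+2}.$$

By the Markov property, the conditional expectation in the lemma is a product of $|\mathbf j|+1$ operators applied to $1$. It has $\mathcal A$ at the places $i+j_l$ and $\mathcal T$ elsewhere. Going from right to left, replace each $\mathcal A$ by $b+\partial_x$ and each $\mathcal T$ by the identity.

Once all the $\mathcal A$'s after the $l$-th have been replaced, the function they produce is bounded in $C_b^{l+1}$. Replacing a $\mathcal T$ between the $l$-th and the next $\mathcal A$ then costs $O(\sqrt\eta)$ in $C_b^l$. Replacing the $l$-th $\mathcal A$ costs $O(\sqrt\eta)$ in $C_b^{l-1}$. Each $\mathcal A$ to the left uses one derivative, so every error is at most $C^{|\mathbf j|+1}\sqrt\eta$ in the uniform norm. Summing the errors proves the lemma. $\square$

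**Lemma 5.2.** *Assume in addition (A₂) and $c\ge c_0>0$. Let $K$ be $1$-Lipschitz, bounded by $1$ and supported in $I$. Then, uniformly in such $K$,*

$$\mathbb E|R_{K,\mathbf j}(\theta^c)|\le C^{|\mathbf j|+1}\big(\eta^{1/4}+(\eta^{k-1}T)^{-1/2}\big).$$

*Proof.* Add and subtract the conditional expectation of Lemma 5.1 and $\Phi_{i,\mathbf j}(X_{i\eta})$. This gives $R=R^{(1)}+R^{(2)}+R^{(3)}$, where $|R^{(2)}|\le C_0^{|\mathbf j|+1}\sqrt\eta$.

The $i$-th summand of $R^{(1)}$ has zero mean given $\mathcal G_i$ and is $\mathcal G_{i+|\mathbf j|+1}$-measurable. Its second moment is at most $C\eta^{-k}$. Hence, for every value of $c$,

$$\mathbb E|R^{(1)}|^2\le\frac{C(|\mathbf j|+1)}{\eta^{k-1}T}.\tag{5.1}$$

The last term is $R^{(3)}=N^{-1}\sum_i(K\psi_i)(X_{i\eta})$, with $\psi_i=\Phi_{i,\mathbf j}-\Psi^{\theta^c}_{\mathbf j}$. For fixed $x$, the sequences $\psi_i(x)$ and $\psi_i'(x)$ are bounded and centred. By (A₂), their covariances at a lag $q>|\mathbf j|$ are at most $Ce^{-c\lambda_1(q-|\mathbf j|-1)}$ in absolute value.

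Split the indices into at most $2N/\ell$ consecutive groups of length at most $\ell=\lceil\eta^{-1/2}\rceil$. In each group, replace $X_{i\eta}$ by its first value. This changes $R^{(3)}$ by $O(\sqrt{\ell\eta})$ in $L^1$. Since $\sup_Iu^2\le C\int_I(u^2+u'^2)$, each group satisfies

$$\mathbb E\sup_{x\in I}\Big|\sum_i\psi_i(x)\Big|^2\le C(|\mathbf j|+1)\ell.$$

Thus $\mathbb E|R^{(3)}|\le C\sqrt{\ell\eta}+C\sqrt{(|\mathbf j|+1)/\ell}$, which completes the proof. $\square$

### 5.2. Lower bound for the occupation measure

Put $\nu(K)=N^{-1}\sum_{i<N}K(X_{i\eta})$.

**Lemma 5.3.** *Assume (A₄). For every Lipschitz $K\ge0$, not identically zero, there is $q>0$ such that $\mathbb P(\nu(K)\ge q)\to1$ as $\eta\to0$ and $T\to\infty$.*

*Proof.* Choose an interval $[x_1,x_2]$ on which $K>0$, and enlarge $L$ so that it lies in $(-L,L)$. Take a $C^1$ function $v$ with these properties:

- $v=\operatorname{sign}x$ for $|x|\ge L+1$;
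- $v\le-1$ to the left of $x_1$, $v\ge1$ to the right of $x_2$, and $v'\le0$ on both half-lines;
- $v'=-2(M+\kappa)|v|$ on $[-L,x_1]\cup[x_2,L]$.

Then $\frac12v'+fv\le-\kappa+CK$ for all $x,y$, and a primitive of $v$ is bounded below. Itô's formula on $[0,t]$, with $t=N\eta$, gives

$$C\int_0^tK(X_s)\,ds\ge\kappa t-C-\int_0^tv(X_s)\,dw_s.$$

The last integral is $O(\sqrt t)$ in $L^2$. Finally, $\nu(K)$ differs from $t^{-1}\int_0^tK(X_s)\,ds$ by $O(\sqrt\eta)$ in $L^1$. $\square$

### 5.3. Identification from three moments

The competitors in the next statement need not be regular or ergodic, and their state spaces may vary.

**Proposition 5.1.** *Let $\theta$ be regular and $\vartheta_i\in\mathcal S(M)$. Suppose that $\Psi_{\mathbf j}^{\vartheta_i}\to\Psi_{\mathbf j}^\theta$ uniformly on $I$ for every $\mathbf j$ of length at most three, and that $\limsup J(\vartheta_i)\le J(\theta)$. Then $d(\vartheta_i^{c_i},\theta^c)\to0$ whenever $c_i\to c\in(0,\infty)$.*

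*Proof.* **Step 1: removal of the feedback.** Reversibility gives $\mathbb Eb_0b_l'=\mathbb Eb_0'b_l=\frac12(\mathbb Eb_0b_l)'$. So, for every system in $\mathcal S(M)$,

$$\Psi_{(0)}=\bar f,\qquad\Psi_{(0,j)}=\mathbb Eb_0b_j+\bar f',$$

$$\Psi_{(0,j,l)}=\mathbb Eb_0b_jb_l+\tfrac12(\mathbb Eb_0b_l)'+(\mathbb Eb_0b_{l-j})'+\bar f''.$$

For functions bounded in $C^3$, uniform convergence on $I$ implies convergence of the first two derivatives. Hence $\bar f$, $\mathbb Eb_0b_j$ and $\mathbb Eb_0b_jb_l$ converge, one after another, to their values under $\theta$. So do the corresponding centred moments.

**Step 2: a limit object.** It suffices to prove convergence of the correlations along an arbitrary free ultrafilter on the indices $i$. Form the Hilbert ultraproduct of the spaces $L^2(\mu_i)$. Its vectors are bounded sequences modulo null sequences, and its inner product is the limit of the inner products. Let $\hat1,\hat h_x,\hat S$ be induced by $1,h_x,P_1$. Then $0\le\hat S\le1$, $\hat S\hat1=\hat1$, and $x\mapsto\hat h_x$ is $C^1$ in the operator norm.

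The function $z^s$ is jointly continuous for $z\in[0,1]$ and $s>0$. Therefore the operators $P_{s_i}$ induce $\hat S^s$ whenever $s_i\to s>0$. The integrands in $J$ and in the moments of Step 1 are uniformly bounded. They are equicontinuous in $x$ and locally equicontinuous in positive time lags. So the limit may be taken under the integrals.

Put $S=P_1$ for the system $\theta$, and write $z_n=e^{-\lambda_n}$, $a(z)=\int_0^1z^t\,dt$ and $v(x)=\hat h_x\hat1$. The centred second moments give

$$\langle v(x),a(\hat S)^2\hat S^lv(x)\rangle=\sum_{n\ge1}h_n(x)^2a(z_n)^2z_n^l,\qquad l\ge0.\tag{5.2}$$

A finite measure on $[0,1]$ is determined by its moments, and $a>0$ on $(0,1]$. Consequently

$$v(x)=\sum_{n\ge1}v_n(x)+v_\infty(x),\qquad\|v_n(x)\|=|h_n(x)|,$$

where $v_n(x)$ and $v_\infty(x)$ are the projections of $v(x)$ onto $\ker(\hat S-z_n)$ and $\ker\hat S$.

The centred third moments show that, for all integers $j,l\ge0$, the quantity

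$$\int_0^1\big\langle\hat S^{j+t}a(\hat S)v(x),\ \hat h_x\hat S^{l+1-t}a(\hat S)v(x)\big\rangle\,dt$$

equals its analogue for $\theta$. By linearity, $z^j$ and $z^l$ may be replaced by arbitrary polynomials. Use $(1-(z-z_n)^2)^q$ and $(1-(z-z_m)^2)^q$, and let $q\to\infty$. After cancelling a positive factor, we obtain

$$\langle v_n(x),\hat h_xv_m(x)\rangle=h_n(x)h_m(x)\langle e_n,h_xe_m\rangle,\qquad n,m\ge1.\tag{5.3}$$

**Step 3: the true system is a compression of the limit.** By (A₅), each $h_n$ has finitely many zeros in $I$. Off these zeros, $u_n(x)=v_n(x)/h_n(x)$ is a $C^1$ unit vector. Let $I^*$ be the set of $x\in I$ at which no $h_n$ vanishes. Its complement in $I$ is countable.

For $x\in I^*$, define $V_x1=\hat1$ and $V_xe_n=u_n(x)$. These are eigenvectors of $\hat S$ with distinct eigenvalues, so $V_x$ is an isometry. By construction and by (5.3),

$$\hat SV_x=V_xS,\qquad v(x)=V_xh_x+v_\infty(x),\qquad V_x^*\hat h_xV_x=h_x.$$

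**Step 4: the penalty forces equality.** For $x\in I^*$ and $l\ge1$, Pythagoras' theorem gives

$$\|v(x)\|^2=\|h_x\|^2+\|v_\infty(x)\|^2,$$

$$\|v'(x)\|^2\ge\sum_n\|v_n'(x)\|^2=\|\partial_xh_x\|^2+\sum_nh_n(x)^2\|u_n'(x)\|^2,$$

$$\|\hat h_x\hat S^lv(x)\|^2=\|h_xS^lh_x\|^2+\|(\hat h_xV_x-V_xh_x)S^lh_x\|^2.$$

The left sides make up $\lim J(\vartheta_i)$, and the first terms on the right make up $J(\theta)$. Since $\lim J(\vartheta_i)\le J(\theta)$, all the remaining terms vanish for almost every $x$.

In particular, $u_n$ is constant between consecutive zeros of $h_n$. At an interior zero $x$ we have $v_n'(x)=h_n'(x)u_n(x\pm)$ and $h_n'(x)\ne0$, so the two constants agree. Thus $V_x=V$ does not depend on $x$.

For $x\in I^*$, the vectors $S^lh_x$, $l\ge1$, span a dense subspace of $1^\perp$. Indeed, if $u$ is orthogonal to all of them, the finite signed measure $\sum_{n\ge1}\langle u,e_n\rangle h_n(x)z_n\delta_{z_n}$ has zero moments, so $u$ is constant. Hence, for almost every $x$, the operators $\hat h_xV$ and $Vh_x$ agree on $1^\perp$. They also agree on $1$, because $v_\infty(x)=0$. By continuity,

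$$\hat h_xV=Vh_x\quad(x\in I),\qquad\hat S^sV=VP_s\quad(s>0),\qquad V1=\hat1.$$

These relations, the convergence of $\bar f$ and formula (2.1) give convergence of the correlations of every order. $\square$

### 5.4. Proof of Theorem 3.1

It suffices to find, in every sequence of pairs $(\varepsilon,T)$, a subsequence along which the convergence is almost sure. We may assume that $c_\varepsilon=\eta/\varepsilon\to c\in(0,\infty)$. Note that $\delta\to0$.

Lemma 5.2 gives $\mathbb ED(\theta^{c_\varepsilon})\le C\delta^{1/4}$. By Lemma 5.3 and a diagonal argument, there is a subsequence along which, almost surely,

$$\delta^{-1/8}D(\theta^{c_\varepsilon})\to0,\qquad\liminf\nu(K_r)>0\quad\text{for all }r.$$

Fix such an outcome. By strong continuity of $P_s$, we have $J(\theta^{c_\varepsilon})\to J(\theta^c)$ and $\Psi_{\mathbf j}^{\theta^{c_\varepsilon}}\to\Psi_{\mathbf j}^{\theta^c}$ uniformly on $I$. Comparing (2.3) at $\hat\vartheta_\eta$ and at $\theta^{c_\varepsilon}$ gives

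$$\limsup J(\hat\vartheta_\eta)\le J(\theta^c),\qquad D(\hat\vartheta_\eta)\to0.$$

Subtracting the two residuals, we get $\nu\big(K_r(\Psi_{\mathbf j}^{\hat\vartheta_\eta}-\Psi_{\mathbf j}^{\theta^c})\big)\to0$ for all $r$ and all $\mathbf j$ of length at most three.

The differences $\Psi_{\mathbf j}^{\hat\vartheta_\eta}-\Psi_{\mathbf j}^{\theta^c}$ are bounded and equicontinuous. A nonzero uniform limit would be bounded away from zero on some $I_r$, which contradicts $\liminf\nu(K_r)>0$. So they tend to zero uniformly on $I$. Proposition 5.1, applied to the regular system $\theta^c$, yields

$$d(\hat\vartheta_\eta,\theta^c)\to0,\qquad d(\hat\vartheta_\eta^{\,1/c_\varepsilon},\theta)\to0.\tag{5.4}$$

This proves the theorem. $\square$

### 5.5. Upper bound for the divergence

We prove Theorem 3.2(i).

**The two filters.** Let $\mathbb W$ be a measure under which $X-x_0$ is a Wiener process independent of $Y$. Let $\Lambda_t$ be the Girsanov density that produces the drift $f(X_t,Y_{t/\varepsilon})$. By Bayes' formula and the Cauchy–Schwarz and Jensen inequalities, the law of $Y_{t/\varepsilon}$ given $X_s$, $s\le t$, has a density $\rho_t\in L^2(\mu)$ with

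$$\|\rho_t\|\le\mathbb E_{\mathbb W}[\Lambda_t^2\mid X]^{1/2}\ \mathbb E_{\mathbb W}[\Lambda_t^{-1}\mid X].\tag{5.5}$$

Put $\alpha_t=\langle\rho_t,f_{X_t}\rangle$. We use the innovation theorem and the filtering equation (Liptser and Shiryaev (2001), Theorems 7.12 and 8.1). They state that $d\bar w_t=dX_t-\alpha_t\,dt$ defines a Wiener process under $\mathbb P_\theta$, and that

$$d\langle\rho_t,e_n\rangle=-\frac{\lambda_n}\varepsilon\langle\rho_t,e_n\rangle\,dt+\langle(f_{X_t}-\alpha_t)\rho_t,e_n\rangle\,d\bar w_t.$$

Define $\tilde\rho_t,\tilde\alpha_t$ from $\tilde\theta$, as functionals of the same path $X$, and put $\beta_t=\alpha_t-\tilde\alpha_t$. The two laws are equivalent. So, under $\mathbb P_\theta$,

$$\rho_t-1=\int_0^tP_{(t-s)/\varepsilon}\big[(f_{X_s}-\alpha_s)\rho_s\big]\,d\bar w_s,$$

$$\tilde\rho_t-1=\int_0^t\tilde P_{(t-s)/\varepsilon}\big[(\tilde f_{X_s}-\tilde\alpha_s)\tilde\rho_s\big]\,(d\bar w_s+\beta_s\,ds).$$

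Girsanov's theorem gives

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\tilde\theta})=\frac12\int_0^T\mathbb E\beta_t^2\,dt.\tag{5.6}$$

Since $|\beta_t|\le2M$, only small $\varepsilon$ need be considered.

Work in $L^2(\mu)\oplus L^2(\tilde\mu)$, with $\mathbf P_s=P_s\oplus\tilde P_s$ and $\mathbf f_x=f_x\oplus\tilde f_x$. Let $H_0$ be the subspace of vectors whose two components both have zero mean. On $H_0$ the semigroup decays exponentially. For a process $\mathbf u$ put $[\mathbf u]_q=\sup_{t\le T}(\mathbb E\|\mathbf u_t\|^q)^{1/q}$. For $q\ge2$ and adapted $H_0$-valued $\mathbf u,\mathbf v$, the Burkholder and Minkowski inequalities give

$$\Big[\int_0^{\,\cdot}\mathbf P_{(\cdot-s)/\varepsilon}(\mathbf u_s\,d\bar w_s+\mathbf v_s\,ds)\Big]_q\le C_q\big(\sqrt\varepsilon\,[\mathbf u]_q+\varepsilon\,[\mathbf v]_q\big).\tag{5.7}$$

The quantities $[\rho]_q$ and $[\tilde\rho]_q$ are finite by (5.5), since Girsanov densities of bounded drifts have moments of all real orders. By (5.7), $[\tilde\rho-1]_q\le C_q\sqrt\varepsilon\,(1+[\tilde\rho-1]_q)$, and the same holds for $\rho$. Hence, for small $\varepsilon$ and uniformly in $T$,

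$$[\rho-1]_{2k}+[\tilde\rho-1]_{2k}\le C\sqrt\varepsilon.\tag{5.8}$$

**A chain of subspaces.** Put $\mathbf1=(1,1)$. Let $\mathcal W_j$ be the closed span of $\mathbf1$ and all the vectors

$$\mathbf P_{s_1}\mathbf f_{x_1}\cdots\mathbf P_{s_i}\mathbf f_{x_i}\mathbf1,\qquad i\le j,\quad s_l\ge0,\quad x_l\in\mathbb R.$$

Let $\Pi_j$ be the orthogonal projection onto $\mathcal W_j$. It has three properties.

(a) The space $\mathcal W_j$ is invariant under the self-adjoint operators $\mathbf P_s$. So $\Pi_j$ commutes with them and with their limit as $s\to\infty$. In particular, it preserves $H_0$.

(b) Since $\mathbf f_x\mathcal W_j\subset\mathcal W_{j+1}$, we have $\|\Pi_j\mathbf f_x\mathbf r\|\le M\|\Pi_{j+1}\mathbf r\|$ for all $x$ and $\mathbf r$.

(c) By (2.1), the agreement of correlations means that $\Pi_k(1,-1)=0$.

**The recursion.** Put $\mathbf r_t=(\rho_t,-\tilde\rho_t)$. The two filtering equations combine into

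$$\mathbf r_t=(1,-1)+\int_0^t\mathbf P_{(t-s)/\varepsilon}(\mathbf u_s\,d\bar w_s+\mathbf v_s\,ds),$$

with the $H_0$-valued processes

$$\mathbf u=(\mathbf f_X-\alpha)\mathbf r-\beta\,(0,\tilde\rho),\qquad\mathbf v=-\beta\,\big(0,(\tilde f_X-\tilde\alpha)\tilde\rho\big).$$

Set $A_j=[\Pi_j\mathbf r]_2^2$. These numbers increase with $j$, and they are bounded by (5.8).

We have $\beta_t=\langle\mathbf r_t,\mathbf f_{X_t}\mathbf1\rangle$, so $\mathbb E\beta_t^2\le2M^2A_1$. On the event $\|\tilde\rho_t\|>2$ we have $\|\tilde\rho_t\|^2\le4\|\tilde\rho_t-1\|^{2k}$. Thus (5.8) gives

$$\mathbb E\,\beta_t^2\|\tilde\rho_t\|^2\le C(A_1+\varepsilon^k).$$

Apply $\Pi_j$ to the equation for $\mathbf r$. By (a), (b), (c) and (5.7),

$$A_j\le C\varepsilon\,(A_{j+1}+\varepsilon^k),\qquad1\le j\le k.$$

Starting from $A_{k+1}\le C$, we obtain $A_j\le C\varepsilon^{k+1-j}$. In particular $\mathbb E\beta_t^2\le C\varepsilon^k$, and (5.6) gives (3.1). $\square$

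### 5.6. Proofs of Theorems 3.2(ii) and 3.3

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov (2009), Lemma 2.6). With (3.1), this proves necessity in Theorem 3.2(ii).

For sufficiency, note that correlations are continuous in time and space. So there are $c>0$, a vector $\mathbf j$ of length $k+1$ and an interval on which the values of $\mathbb E\prod_lb_{j_l}$ under $\theta^c$ and $\tilde\theta^c$ differ, with a fixed sign. Every other term of $\Psi_{\mathbf j}$ has at most $k$ factors. It is an integral of a derivative of a correlation of order at most $k$, so it is the same for both systems.

Take $\eta=c\varepsilon$ and a tent function $K$ on that interval, which may play the role of $I$ in Lemma 5.2. Let $\varepsilon^kT\to\infty$. Under $\theta$, the residual $R_{K,\mathbf j}(\theta^c)$ tends to zero in probability. Under $\tilde\theta$, it equals $\nu\big(K(\Psi_{\mathbf j}^{\tilde\theta^c}-\Psi_{\mathbf j}^{\theta^c})\big)+o_P(1)$, which stays away from zero by Lemma 5.3. This gives the test. $\square$

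For Theorem 3.3, it is now enough to find regular alternatives at positive distance from $\theta$ with the same correlations of orders one and two.

**The reflected system.** Take $\tilde\theta=(Y,\bar f-h)$. It is regular and has the required correlations. Suppose that $d(\theta,\tilde\theta)=0$, and fix $x\in I^*$. The second sum in (2.2) then vanishes identically, so $\langle e_n,h_xe_m\rangle=0$ for all $n,m\ge1$. Hence $h_xu$ is constant for every centred $u$. Taking $u=h_x$ shows that $h_x^2$ is a positive constant. Every centred $u$ is then a multiple of $1/h_x$, which contradicts $\dim L^2(\mu)\ge3$.

For scalar systems we need the following fact.

**Lemma 5.4.** *Let $\theta,\tilde\theta$ be monotone scalar, with $d(\theta^c,\tilde\theta^{\tilde c})=0$. There is an affine map $\pi$ with slope $\sqrt{\tilde c/c}$ such that $\pi(Y_0)$ has the law of $\tilde Y_0$, and $\tilde f(x,\pi(y))=f(x,y)$ on $I\times\mathbb R$.*

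*Proof.* Both $f_{x_*}$ and $\tilde f_{x_*}$ map $\mathbb R$ onto the interior of the support of the law of $f(x_*,Y_0)$. So $\pi=\tilde f_{x_*}^{-1}\circ f_{x_*}$ is an increasing $C^1$ diffeomorphism. The triples

$$\big(\tilde Y_0,\tilde Y_{\tilde cs},\tilde f(x,\tilde Y_0)\big)\quad\text{and}\quad\big(\pi(Y_0),\pi(Y_{cs}),f(x,Y_0)\big)$$

have the same law. This gives the identity for $\tilde f$. Divide the increments by $\sqrt s$ and let $s\to0$. Then $(\tilde Y_0,\sqrt{\tilde c}\,Z)$ and $(\pi(Y_0),\sqrt c\,\pi'(Y_0)Z)$ have the same law, where $Z$ is an independent standard normal variable. Hence $c\,\pi'^2\equiv\tilde c$. $\square$

**The curve.** We use the isospectral deformation of Abraham and Moses (1980). Let $p$ be the invariant density, so that $F=p'/(2p)$. Put $\gamma=2\sinh\tau$ and

$$\omega(y)=e^{-\tau}+\gamma\int_{-\infty}^yp,\qquad p_\tau=\frac p{\omega^2},\qquad F_\tau=F-\frac{\omega'}\omega.$$

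Then $p_\tau$ integrates to one and is the invariant density for the drift $F_\tau$. For centred $u\in L^2(p)$ put $H(y)=\int_{-\infty}^yup$ and $Uu=\omega u-\gamma H$. Since $\omega'=\gamma p$,

$$(Uu)\,p_\tau=(H/\omega)',\qquad(Uu)^2p_\tau=u^2p-\gamma(H^2/\omega)',\qquad(Uu)'=\omega u',$$

the last for differentiable $u$. As $H(\pm\infty)=0$, the map $U$ preserves zero means, norms and the Dirichlet form $\frac12\int u'^2p$.

Moreover, $U$ is a bijection between the centred $C^1$ functions with compactly supported derivative in the two spaces. These are cores of the two forms on the centred subspaces. So $U$ is unitary between those subspaces and intertwines the semigroups.

Let $\theta_\tau$ have fast drift $F_\tau$ and force $\bar f(x)+Uh_x$. It is monotone scalar, and it has the same correlations of orders one and two as $\theta$. Conditions (A₂), (A₃), (A₅) are preserved by unitary equivalence. Since $\|Uu-u\|_\infty\le C|\tau|\,\|u\|_\infty$ for small $\tau$, condition (A₄) persists and (A₁) holds with $M+O(\tau)$.

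Suppose that $p_\tau=p(\cdot+y_1)$ for some $y_1$. Then $\int_y^{y+y_1}F=-\log\omega(y)$ is bounded in $y$. This forces $y_1=0$, and then $\tau=0$. So, for $\tau\ne0$, the drift $F_\tau$ is not a translate of $F$, and $d(\theta,\theta_\tau)>0$ by Lemma 5.4. $\square$

### 5.7. Proofs of Theorem 4.1 and Corollary 4.1

Let $\eta\in\mathcal H$ and $c=\eta/\varepsilon$. By Lemma 5.1 and (5.1),

$$Q(\eta)-C_*\sqrt\eta\le|Q_0(\eta)|+|Q_1(\eta)|,\qquad\mathbb E|Q_1(\eta)|\le C(\eta T)^{-1/2},$$

where

$$Q_0(\eta)=\frac1N\sum_{i<N}\Big(K_1\big[b_i(b_{i+1}-b_{i+2})+b_{i+1}'-b_{i+2}'\big]\Big)(X_{i\eta}).$$

For $j\le2$ and $x\in I$, the quantity $\mathbb E|\partial_x^j(b_1-b_2)|^2$ is at most $Cc$ by (A₃), and at most $C/c$ by (A₂). The inequality $\sup_Iu^2\le C\int_I(u^2+u'^2)$ then gives $\mathbb E|Q_0(\eta)|\le C\min(c,1/c)^{1/2}$. Summing over the dyadic grid, we obtain for $A\ge1$

$$\mathbb E\max_{\eta\in\mathcal H:\ \eta/\varepsilon\notin[1/A,A]}\big(Q(\eta)-C_*\sqrt\eta\big)^+\le CA^{-1/2}+CT^{-1/4}.\tag{5.9}$$

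Let $\eta_0$ be the power of two in $[\varepsilon,2\varepsilon)$. It eventually belongs to $\mathcal H$. For $c=\eta_0/\varepsilon$ and $z_n=e^{-c\lambda_n}$, the computation behind (5.2) gives

$$\Psi^{\theta^c}_{(0,1)}-\Psi^{\theta^c}_{(0,2)}=\sum_{n\ge1}h_n^2\,a(z_n)^2(1-z_n)\ge h_1^2/C.$$

The function $K_1h_1^2$ is not identically zero. By Lemmas 5.2 and 5.3, $Q(\eta_0)-C_*\sqrt{\eta_0}$ exceeds a positive constant with probability tending to one. Together with (5.9), this yields

$$\limsup\mathbb P\big(\hat\eta/\varepsilon\notin[1/A,A]\big)\le CA^{-1/2}.$$

On the complementary event, $\hat\eta$ is one of the deterministic steps $2^l\eta_0$ with $|l|\le1+\log_2A$. Apply Theorem 3.1 to each of them and let $A\to\infty$. This proves Theorem 4.1. $\square$

For the corollary, we first note that $(\theta,c)\mapsto\theta^c$ is $d$-continuous on $\Theta\times(0,\infty)$. Indeed, the invariant densities have uniform Gaussian tails, so they converge in $L^1$ when the drifts converge locally uniformly. Such convergence of the drifts, with a well-posed limit equation, also gives convergence in law of the diffusions (Stroock and Varadhan (1979), Theorem 11.1.4).

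Choose $(\check\theta,\check c)$ from a countable dense subset of $\Theta\times(0,\infty)$ so as to minimize $d(\check\theta^{\check c},\hat\vartheta_{\hat\eta})$ up to $1/T$. Let $\check F,\check f$ be the coefficients of $\check\theta$, and put $\check\varepsilon=\hat\eta/\check c$.

As above, we may replace $\hat\eta$ by a deterministic step with $\eta/\varepsilon\to c$, and work along a subsequence on which (5.4) holds almost surely. Then $d(\check\theta^{\check c},\theta^c)\to0$. Let $(\tilde\theta,\tilde c)\in\Theta\times[0,\infty]$ be a limit point of $(\check\theta,\check c)$.

Under $\theta^c$, the correlation coefficient of the force at $x_*$ at time lag one lies strictly between $0$ and $1$. Under $\check\theta^{\check c}$, it would tend to $1$ if $\tilde c=0$. It would tend to $0$ if $\tilde c=\infty$, because it decreases with the lag and $\tilde Y$ is ergodic. Hence $0<\tilde c<\infty$ and $d(\tilde\theta^{\tilde c},\theta^c)=0$.

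Both systems are normalized, so the map $\pi$ of Lemma 5.4 is the identity. Therefore $\tilde c=c$, $\tilde F=F$, and $\tilde f=f$ on $I\times\mathbb R$. This holds for every limit point, and the corollary follows. $\square$
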